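# Counting the Completions of a Generic Low-Rank Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** A count of rows and columns decides whether a generic rank-$r$ matrix, sampled on $r+1$ entries per column, has finitely many rank-$r$ completions. We ask how many it has. Our main result is that for every fixed $r\ge3$ this number is universal. From any square system of integer polynomials we build, in polynomial time, three sampling patterns such that a signed sum of their numbers of completions is the number of solutions of the system. The identity holds over every algebraically closed field in which the system has finitely many solutions. Hence counting generic completions is equivalent to counting solutions of arbitrary square systems, and no rule independent of the field can do it. The threshold $r=3$ is sharp: in rank two the count is a sum over trees, and is #P-complete. In every rank $r\ge2$ the count is #P-hard even on patterns for which all completions can be real. We also give a combinatorial upper bound valid in all ranks.

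## 1 Introduction

Low-rank matrix completion (LRMC) asks for a $d\times N$ matrix of rank $r$ with some prescribed entries. Much of its theory assumes that the entries are sampled at random [2]. A second line of work fixes the sampling pattern, takes the matrix to be generic, and asks what the pattern alone determines [1, 3, 4, 5].

Pimentel-Alarcón, Boston and Nowak [1] found a setting where this question has a simple answer. With $r+1$ observations per column, a generic matrix has finitely many completions exactly when the pattern passes a counting test. They also showed that "finitely many" means one in rank one, and gave a rank-two pattern where it means two. The number was left undetermined in general. It measures the ambiguity that remains at the minimal sample size, and it is the degree of the polynomial system that an exact method must solve.

One might expect a combinatorial formula. The data are generic, the finiteness test is combinatorial, and related problems with such a test do have combinatorial recursions [6, 7].

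The main result of this paper shows that from rank three on, these numbers are as complicated as the solution counts of arbitrary polynomial systems. The system is encoded entirely in the *positions* of the observations. No observed value is chosen.

We complement this with an exact formula in rank two, a hardness result that applies to real completions, and an upper bound in all ranks.

### Organization of the Paper

Section 2 gives the model and the statements. Section 3 relates them to earlier work. The main theorem is proved in Section 4, and the other results in Sections 5 and 6.

## 2 Model and Main Results

Write $X=U\Theta$, and let $\Omega$ be the set of observed positions. We identify each row of $X$ with the corresponding row $u$ of $U$, and each column with its coefficient vector $\theta$, so that an entry is $u\cdot\theta$. The first $r$ rows are called *anchors* and are normalized to the identity. This leaves $r(d+N-r)$ free coordinates in $(U,\Theta)$. As in [1], we assume:

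> **A1.** Each column contains exactly $r+1$ observed entries.

For a set $\Omega'$ of columns, let $n(\Omega')$ be its size and $m(\Omega')$ the number of rows on which it has observations. The two conditions of [1] are:

> **(i)** $m(\Omega')\ge n(\Omega')/r+r$ for every nonempty set $\Omega'$ of columns.
>
> **(ii)** $m(\Omega')\ge n(\Omega')+r$ for every nonempty set $\Omega'$ of columns.

We call $\Omega$ *minimal* if it satisfies A1 and (i) and has $N=r(d-r)$ columns. It then has as many entries as there are free coordinates. By [1, Theorem 1], a pattern satisfying A1 is finitely completable for almost every $X$ if and only if some of its columns form a minimal pattern.

**Definition 1.** Let $\Omega$ have $r(d+N-r)$ entries, and let $F$ be an algebraically closed field. Let $L=F(U,\Theta)$ be the field of rational functions in the free coordinates, and $k$ the subfield generated by the observed entries. The *completion number* $D_F(\Omega)$ is $[L:k]$ if this is finite, and $0$ otherwise. We write $D=D_{\mathbb C}$.

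For a minimal pattern, almost every real $X$ has exactly $D(\Omega)$ complex rank-$r$ completions. In positive characteristic, $D_F$ counts the completions of a generic matrix with multiplicity.

**Remark 1.** Under A1, $D_F(\Omega)>0$ implies (i). Indeed the entries are then algebraically independent. The $(r+1)n$ entries in $n$ columns that touch $m$ rows depend on $r(m+n-r)$ parameters, so $n\le r(m-r)$.

Let $f=(f_1,\dots,f_n)$ be polynomials in $\mathbb Z[z_1,\dots,z_n]$, given by a circuit with operations $+,-,\times$. Put
$$Z_F(f)=\dim_F F[z]/(f_1,\dots,f_n).$$
When finite, this is the number of zeros of $f$ in $F^n$, with multiplicity. Our main result is the following.

> **Theorem 1.** Fix $r\ge3$. From $f$ one can construct in polynomial time three minimal patterns $\Omega_0,\Omega_1,\Omega_2$ such that
> $$Z_F(f)=D_F(\Omega_0)+D_F(\Omega_1)-D_F(\Omega_2)\tag{1}$$
> for every algebraically closed field $F$ over which $f$ has finitely many zeros. The three completion numbers are positive over every $F$.

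The proof is in Section 4. The patterns do not depend on $F$, and $\Omega_1$ and $\Omega_2$ differ in the position of one entry.

**Example 1.** Let $p$ be prime and $f=pz-1$. Then $Z_F(f)$ is $1$ over $\mathbb C$ and $0$ in characteristic $p$. So for every $r\ge3$ and every $p$, some minimal pattern is finitely completable in both characteristics but has different completion numbers in them.

**Corollary 1.** For each fixed $r\ge3$, computing $D$ on minimal patterns is equivalent, under randomized polynomial-time reductions, to computing $Z_{\mathbb C}$ on square systems with finitely many zeros.

### Real Completions

The next result includes rank two and applies to real matrices.

> **Theorem 2.** Fix $r\ge2$. Let $A$ be a $0/1$ matrix with three ones in each row and column. One can construct in polynomial time a minimal pattern $\Omega$ with $D(\Omega)=\operatorname{per}A$. For a nonempty open set of real rank-$r$ matrices, all $\operatorname{per}A$ completions are real.

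### Rank Two

Let $r=2$, and let $\Omega$ be any pattern with $2(d+N-2)$ entries. Here A1 is not needed. Let $V$ be the set of all rows and columns. Let $\mathcal E$ be an ordered list of pairs in $V$, consisting of the observed positions and the pair of anchors. Thus $|\mathcal E|=2|V|-3$.

Fix $\rho\in V$, and consider a rooted binary tree $\mathcal T$ with leaf set $V\setminus\{\rho\}$. A *cluster* is the set of leaves below an internal node. It is *proper* if that node is not the root. Form a square $0/1$ matrix $M_{\mathcal T}$ with rows indexed by $\mathcal E$ and two kinds of columns:

- for each leaf, a column marking the pairs that contain it;
- for each cluster, a column marking the pairs contained in it.

Call $\mathcal T$ *admissible* if $M_{\mathcal T}$ is invertible and the first nonzero entry is positive in every row of $M_{\mathcal T}^{-1}$ indexed by a proper cluster.

> **Theorem 3.** In rank two, over every $F$,
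> $$D_F(\Omega)=\sum_{\mathcal T\text{ admissible}}|\det M_{\mathcal T}|.$$

The right side does not depend on $F$. By Example 1, Theorem 1 therefore fails in rank two.

**Corollary 2.** Computing $D$ on minimal patterns is #P-hard for each fixed $r\ge2$, and #P-complete for $r=2$.

### An Upper Bound in Every Rank

In [1, Lemma 1], condition (i) is certified by splitting the columns into blocks that satisfy (ii). The number of such certificates bounds the number of completions.

> **Theorem 4.** For a minimal pattern, $D(\Omega)$ is at most the number of unordered partitions of its columns into $r$ blocks of size $d-r$ that each satisfy (ii).

**Example 2.** The $4\times4$ rank-two pattern of [1, Example 5] omits one entry from each row and column. It has two completions and three such partitions.

## 3 Implications

### Combinatorial Formulas

Realization numbers of Laman graphs [6] and Kapranov degrees [7] are generic counts with combinatorial recursions. Cross-ratio degrees are bounded by numbers of perfect matchings [8]. Theorems 3 and 4 are counterparts for LRMC. Theorem 3 follows quickly from known tropical results, and the use of trees in rank-two completion is due to Bernstein [4].

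Theorem 1 shows where this picture ends. For $r\ge3$, no rule that depends only on the pattern is correct in all characteristics. A rule special to $\mathbb C$ is not excluded, but by (1) it would count the solutions of every square system.

The closest precedents are the dependence of the tropical Grassmannian of $3$-planes in $7$-space on the characteristic [9], and the universality theorems of Mnëv [10] and Vakil [11]. Like the latter, our proof rests on von Staudt's encoding of arithmetic by points and lines. That encoding needs exact incidences, which a generic matrix does not have. The new step is to make the incidences appear at a limit point of a curve of completions, and to recover their number from generic counts.

### Computational Complexity

LRMC is NP-hard in the worst case [12], and remains hard under several relaxations [13, 14]. Those reductions choose the observed values. Counting complex solutions of polynomial systems is studied in [15], and there too the coefficients are part of the input. Our input is only a pattern, one already known to be finitely completable. To our knowledge, no hardness result for the generic number of completions was known.

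### Real Matrices

The number of real completions can vary with $X$. The best bound on it that holds for almost every $X$ is #P-hard to compute, by Theorem 2.

Its parity does not vary: almost everywhere it is that of $D(\Omega)$, because nonreal completions come in conjugate pairs. For $r\ge3$ this parity is $\oplus$P-hard to compute. To see this, apply (1) to the equations $z_i^2=z_i$ and $y\,g(z)=1$, where $g$ arithmetizes a Boolean formula.

## 4 Proof of Theorem 1

A column observed on a set $\omega$ of $r+1$ rows, with values $x_\omega$, imposes
$$\det[\,U_\omega\mid x_\omega\,]=0.\tag{2}$$
Conversely, if (2) holds and $U_\omega$ has rank $r$, then the column has a unique coefficient vector.

If one row of $U_\omega$ is zero, (2) says that the other $r$ rows are dependent, whatever the generic values $x_\omega$ are. We will build a pattern whose completions form a curve on which one row $a$ tends to zero. At those limit points the pattern imposes the equations $f=0$ exactly. A last column then measures how many of the limit points are finite solutions.

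### Curves of Completions

Call a pattern *almost minimal* over $F$ if it satisfies A1, has $r(d-r)-1$ columns, and has algebraically independent entries. Define $L$ and $k$ as in Definition 1. Then $L/k$ is a function field in one variable, and we use the standard facts about such fields [16].

A *place* $v$ is a normalized discrete valuation of $L$ that is trivial on $k$. Its ring is $\mathcal O_v$, and $\deg v$ is the degree of its residue field over $k$. For a nonzero vector $c$ over $L$, put
$$v(c)=\min_i v(c_i),\qquad h(c)=-\sum_v(\deg v)\,v(c).$$
The height $h$ is unchanged by scaling and by injective $k$-linear maps. If $y$ is transcendental over $k$ then $h(1,y)=[L:k(y)]$. Otherwise $h(1,y)=0$.

If $\xi$ is a tuple of independent variables, then $L(\xi)/k(\xi)$ has two kinds of places.

- An *old* place is the unique extension of a place of $L$. Its value on a polynomial in $\xi$ is the least value of a coefficient. It has the same degree as before, and $\xi$ stays independent over the previous residue field.
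- A *new* place is trivial on $L$. It is the order of vanishing along an irreducible polynomial of $L[\xi]$.

**Lemma 1.** Start with an almost minimal pattern.

(a) Add a row and $r$ columns, each observed on this row and on $r$ earlier rows. Then $L/k$ is replaced by $L(\xi)/k(\xi)$, where the added entries $\xi$ are independent variables.

(b) Instead add one column on a set $\omega$ of $r+1$ existing rows. Then the completion number is $h(c_\omega)$, where $c_\omega$ spans the left kernel of $U_\omega$.

*Proof.* (a) The entries on earlier rows determine the $r$ coefficient vectors. The other $r$ entries then determine the row. Both steps are rational, and there are as many added entries as added coordinates.

(b) Write $c_\omega=(c_0,\dots,c_r)$ and take $\xi=(x_1,\dots,x_r)$ as independent variables. The remaining entry is $-\sum_{i\ge1}c_ix_i/c_0$. So the completion number is the height of $(c_0,\sum_{i\ge1} c_ix_i)$. This pair has value $v(c_\omega)$ at old places and value $0$ at new ones. ∎

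### A Row That Tends to Zero

Until Lemma 3 is proved, we treat the entries of the pattern under construction as indeterminates, and let $k$ be the field they generate over $F$.

A *pendant column* of a row is a column observed on that row and the anchors. It imposes one generic affine equation on the row. A *fixed row* is a row with $r$ pendant columns. Its coordinates lie in $k$, and are independent variables over the entries of all other columns.

Take two rows $a,b$ and disjoint sets $H_1,\dots,H_{2r-1}$, each of $r-1$ fixed rows. For each $j$, add a column on $\{a,b\}\cup H_j$. If $q_j$ is normal to $H_j$, its equation has the form
$$q_j\cdot(b-\beta_ja)+B_j(a,b)=0,\tag{3}$$
where $B_j$ is bilinear and $\beta_j$ is the ratio of the entries on $b$ and $a$. These equations are defined over the subfield $k_c$ generated by the $H_j$ and the entries of these $2r-1$ columns.

**Lemma 2.** At $a=b=0$, equations (3) define a smooth curve. Its tangent $(\dot a,\dot b)$ satisfies $q_j\cdot\dot a\ne0$ for all $j$. Moreover, if $v$ is a valuation trivial on $k$ and a solution of (3) has $v(a)>0$, then $v(b)>0$.

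*Proof.* The first two claims are open conditions on the linear parts, so one example suffices. Take distinct $t_j\in F$, and put $q_j=(1,t_j,\dots,t_j^{r-1})$ and $\beta_j=t_j^{r-1}$. Read $a,b$ as polynomials of degree less than $r$. The linear equations say that $b-t^{r-1}a$ has $2r-1$ roots, so it is zero. The kernel is therefore spanned by $\dot a=1$, $\dot b=t^{r-1}$.

For the last claim, $q_1,\dots,q_r$ form a basis, so (3) gives $v(b)\ge\min\{v(a),v(a)+v(b)\}$. As $v(a)>0$, this forces $v(b)\ge v(a)$. ∎

Let $\tau$ be a local parameter of this curve at the origin. The coordinates of $a$ generate the ideal $(\tau)$. In any ring, we write $(a)$ for the ideal they generate.

### Exact Arithmetic from Generic Columns

Take a further set $C$ of $r-3$ fixed rows, and consider the projective plane $\mathbb P(k^r/\operatorname{span}C)$. Take four more fixed rows $O,E,P_x,P_y$. Choose coordinates in the plane so that their images are $(0,0)$, $(1,1)$, and the horizontal and vertical points at infinity.

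A *point row* $R$ is a row with $r-2$ pendant columns. These confine it to an affine plane. Modulo $\operatorname{span}C$, that plane maps isomorphically onto a plane $\{\lambda_R=1\}$ in $k^3$. The linear form $\lambda_R$ is generic over the entries of all other columns. We can thus write $R=\iota_R(p)/\lambda_R(p)$, where $p\in\mathbb P^2$ and $\iota_R$ is a linear lift to $k^r$. We call $p$ the point of $R$.

Let $P,Q,R$ be point rows or fixed rows, with points $p,p',p''$. An *incidence column* for them is a column on $\{a,P,Q,R\}\cup C$. Clear denominators in (2) and expand along the row $(a,x_a)$. Up to a nonzero constant, the equation is
$$x_a\det(p,p',p'')+\sum_{i=1}^r a_i\,\Phi_i(p,p',p'')=0,\tag{4}$$
with $\Phi_i$ trilinear over $k$. Modulo $(a)$, it says exactly that the three points are collinear.

A *gate* $R=PQ\cap P'Q'$ adds a point row $R$ with incidence columns for $(P,Q,R)$ and $(P',Q',R)$. This is a step of the kind in Lemma 1(a). Consider a local $k$-algebra in which $a=0$. Suppose that over its residue field $P\ne Q$, $P'\ne Q'$, and the two lines differ. Then the gate's equations have a unique solution in the projective plane over that algebra, namely the intersection of the lines.

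We represent a scalar $t$ by the point $(t,0)$, and use von Staudt's constructions.

- Horizontal and vertical lines, together with the diagonal $OE$, produce $(s,t)$ from $(s,0)$ and $(t,0)$, and conversely. In particular, $E$ yields the scalar $1$.
- The line joining $(s,t)$ to $OE\cap P_xP_y$ meets the horizontal axis at $(s-t,0)$.
- The line joining $O$ to $(1,t)$ meets the vertical through $(s,0)$ at $(s,st)$.

All of these gates meet the stated conditions for all finite $s,t$, in every characteristic. So any arithmetic circuit can be turned into linearly many gates, which evaluate it exactly modulo $(a)$ on finite inputs.

### The Pattern of a Polynomial System

Introduce a variable $z_0$, and let $\tilde f$ be the system
$$z_0(z_0-1)=0,\qquad z_0f_i+(1-z_0)z_i=0\quad(1\le i\le n).$$
Its zero scheme consists of the origin, which is a simple zero, and a copy of the zero scheme of $f$ in $z_0=1$.

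Add the following to the rows and columns already introduced.

1. For each of $z_0,\dots,z_n$, an *input*: a point row $R$ with an incidence column for $(O,P_x,R)$.
2. Gates that evaluate $\tilde f$ on the inputs.
3. For each of the $n+1$ output rows $R$, an incidence column for $(O,P_y,R)$.

Call the result $\Omega^-$. It satisfies A1 and has $r(d-r)-1$ columns. To obtain $\Omega_0$, delete $b$ and the columns (3), and give $a$ its own $r$ pendant columns.

**Lemma 3.** Over every $F$, the pattern $\Omega^-$ is almost minimal, and
$$\sum_{v(a)>0}(\deg v)\,v(a)=D_F(\Omega_0).\tag{5}$$
If $\zeta$ is an isolated zero of $\tilde f$, the places in (5) at which the inputs reduce to $\zeta$ contribute exactly the multiplicity of $\zeta$.

*Proof.* Let there be $s$ point rows. Let $W\subset\mathbb A^{2r}\times(\mathbb P^2)^s$ be the $k$-scheme defined by (3) and (4). Setting $a=b=0$ and evaluating the gates at $\zeta$ gives a $k$-point $w\in W$. Let $\mathcal O$ be its local ring.

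Modulo $\tau$, the inputs lie on the horizontal axis and the gates can be eliminated one at a time. What remains is $\tilde f=0$. So $\mathcal O/(\tau)$ is the local ring of $k[z]/(\tilde f)$ at $\zeta$, and its length is the multiplicity of $\zeta$.

Near $w$, the scheme $W$ is cut out by $2s$ equations in a smooth variety of dimension $2s+1$. Together with $\tau$ they define an isolated point, so they form a regular sequence. Hence $\mathcal O$ has dimension one, and $\tau$ is not a zero divisor in it.

We claim that over $\mathcal O[1/\tau]$ all rows are finite and every $U_\omega$ has rank $r$. Each $\lambda_R$ is a unit at $w$, because it is generic and the point of $R$ at $w$ does not depend on it. For the rank there are three cases.

- A pendant column contains the anchors.
- A column (3) has the minor $a\cdot q_j$, which is $\tau$ times a unit by Lemma 2.
- In an incidence column, the first two points $P,Q$ are distinct at $w$, and their line is defined over $F$ in our coordinates. The rows $O,E,P_x,P_y$ and $C$ are generic over $k_c$. So the hyperplane spanned by $P,Q,C$ at $w$ is generic over $k_c$, and it misses $\dot a$. Thus $\det(a,P,Q,C)$ is $\tau$ times a unit.

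On the open subset of $W$ where these properties hold, every coefficient vector is uniquely determined. This subset is therefore an open subscheme of the generic fiber of the map that sends $(U,\Theta)$ to the observed entries. It is nonempty, as we see by taking $\zeta=0$. So the entries are algebraically independent, and the generic fiber is integral with function field $L$.

It follows that $\mathcal O\subset\mathcal O[1/\tau]$ is a domain with fraction field $L$. The normalization formula [17, Example 1.2.3] gives
$$\operatorname{length}\mathcal O/(\tau)=\sum_{v\text{ centered at }w}(\deg v)\,v(\tau).$$
By Lemma 2 and the uniqueness of gate outputs, the places centered at $w$ are those with $v(a)>0$ whose inputs reduce to $\zeta$. At these places $v(\tau)=v(a)$. This proves the last assertion.

By Lemma 2, the field $k(a,b)$ has just one place where $a$ vanishes. That place has degree one, and $a$ vanishes there to order one. So the left side of (5) equals $[L:k(a,b)]$.

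Now delete $b$ and the columns (3). Let $L_0$ be generated by the remaining coordinates and $k_0$ by the remaining entries. The fields $L$ and $k(a,b)$ arise from $L_0$ and $k_0(a)$ by adjoining the same independent variables, namely $b$ and the deleted coefficient vectors. Hence $[L:k(a,b)]=[L_0:k_0(a)]=D_F(\Omega_0)$. ∎

Call a place with $v(a)>0$ *good* if all inputs reduce to finite points and $z_0$ does not reduce to $0$. Call it *bad* otherwise. Whenever the inputs are finite, they reduce to a zero of $\tilde f$. So if $f$ has finitely many zeros, Lemma 3 gives
$$\sum_{v\text{ bad}}(\deg v)\,v(a)=D_F(\Omega_0)-Z_F(f).\tag{6}$$

At a bad place the gates may degenerate in ways we do not control. We will measure the sum (6) without describing these places.

### Marking the Bad Places

Add a fixed row $G$, with point $(\gamma,\gamma')$. Projection from $G$ maps the horizontal axis to the vertical axis by
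$$\varphi(t)=\frac{\gamma't}{t-\gamma},\qquad \varphi(0)=0,\quad\varphi(\infty)=\gamma'.$$
This is a single gate, and it is nondegenerate for every $t$, including $t=\infty$.

Every place with $v(a)>0$ is old, so $\gamma$ is transcendental over its previous residue field. No input can therefore reduce to $\gamma$. Thus each $\varphi(z_i)$ is finite at all of these places, good or bad. Further gates evaluate
$$\eta=\varphi(z_0)\prod_{i=0}^n\bigl(\varphi(z_i)-\gamma'\bigr)$$
exactly in $\mathcal O_v/(a)$. This element is a unit precisely when $v$ is good.

Let $e$ be the number of entries of $\Omega_0$. Each entry has degree at most two, so (5) and Bézout's inequality give $v(a)\le2^e$. Use $e$ squarings to compute $\eta^{2^e}$, and let $T$ be the output row. At a bad place, $\eta^{2^e}=0$ in $\mathcal O_v/(a)$. Consequently:

- at a bad place, the point of $T$ is congruent to $O$ modulo $(a)$;
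- at a good place, it reduces to a point other than $O$.

In both cases $v(T)=0$, because the reduced point does not depend on the generic form $\lambda_T$.

By Lemma 1(a), the enlarged pattern is almost minimal and (6) is unchanged. Write $L'/k'$ for its function field.

### The Last Column

Add two fixed rows $G_1,G_2$, and write $L''/k''$ for the resulting function field. Define $\Omega_1$ and $\Omega_2$ by adding one last column, on
$$\omega_1=\{a,T,G_1,O\}\cup C\qquad\text{or}\qquad\omega_2=\{a,T,G_1,G_2\}\cup C.$$
Let $\nu_i$ be the normal vector of the $r-1$ fixed rows in $\omega_i$, given by their signed maximal minors. The dependency among the rows of $\omega_i$ expresses $(a\cdot \nu_i)T-(T\cdot \nu_i)a$ in terms of those fixed rows. So Lemma 1(b) gives
$$D_F(\Omega_i)=h(c_i),\qquad c_i=\bigl(a\cdot \nu_i,\ \ T\cdot \nu_i,\ \ (a\cdot \nu_i)T-(T\cdot \nu_i)a\bigr).\tag{7}$$

**Lemma 4.** Let $v$ be a place of $L''/k''$ and $i\in\{1,2\}$. Then
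$$v(c_i)=\begin{cases}\min\{v(a),\,v(T),\,v(a\wedge T)\}&\text{if }v(a)\le0,\\[2pt] \min\{v(a),\,v(T\cdot \nu_i)\}&\text{if }v(a)>0.\end{cases}$$

*Proof.* Suppose first that $v(a\cdot\nu_i)=v(a)$. Write $T=\alpha a+T'$ with $T'\cdot\nu_i=0$, so that $c_i=(a\cdot\nu_i)(1,\alpha,T')$. After scaling to value zero, $a$ and the fixed rows of $\omega_i$ form a basis of $\mathcal O_v^r$. Hence
$$v(T)=\min\{v(\alpha a),v(T')\},\qquad v(a\wedge T)=v(a)+v(T'),$$
$$v(c_i)=\min\{v(a),\ v(\alpha a),\ v(a)+v(T')\}.$$
If $v(a)\le0$, including $v(T')$ in the last minimum does not change it, and the first formula follows. If $v(a)>0$, then $v(T')\ge v(T)=0$ and $v(\alpha a)=v(T\cdot\nu_i)$, which gives the second.

The supposition holds at every place that is old with respect to $L'$. Indeed, the direction of $a$ lies on a closed subvariety of $\mathbb P^{r-1}$ of dimension at most one, defined over $k_c$. The span of $O$ and $C$ is a generic subspace of codimension two, so it misses this subvariety. The reduced direction of $a$ therefore lies outside that span. Since $G_1,G_2$ are generic over the previous residue field, it lies in neither hyperplane $\nu_i^\perp$.

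At a new place, $v(a)=v(T)=0$. The functions $a\cdot\nu_i$ and $T\cdot\nu_i$ are irreducible polynomials in $G_1,G_2$ over $L'$. They are not proportional, because $a,T,O$ and the rows of $C$ are linearly independent. So at least one of them is a unit at $v$. The computation above applies, with $a$ and $T$ exchanged if necessary. ∎

*Proof of Theorem 1.* By Lemma 4, places with $v(a)\le0$ contribute equally to $h(c_1)$ and $h(c_2)$. Consider a place with $v(a)>0$.

The generic line $G_1G_2$ misses the reduced point of $T$, so $v(c_2)=0$. The line $G_1O$ is a generic line through $O$. At a good place it misses the reduced point of $T$, so $v(c_1)=0$. At a bad place it contains the point of $T$ modulo $(a)$, so $v(c_1)=v(a)$. By (7),
$$D_F(\Omega_2)-D_F(\Omega_1)=\sum_{v\text{ bad}}(\deg v)\,v(a).\tag{8}$$
Together with (6), this proves (1).

It remains to prove positivity. Lemma 3 gives $D_F(\Omega_0)>0$, and (8) gives $D_F(\Omega_2)\ge D_F(\Omega_1)$. Suppose that $h(c_1)=0$. Then in the decomposition $T=\alpha a+T'$, both $\alpha$ and $T'$ are algebraic over $k''$.

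The simple zero $\zeta=0$ gives a place $v_0$ of degree one, so $\alpha$ and $T'$ are defined over $k''$. Reducing at $v_0$, where $a$ vanishes, shows that $T'$ is the reduction of $T$. It is therefore defined over $k'$, and so $\alpha\in L'$. But $\alpha=(T\cdot\nu_1)/(a\cdot\nu_1)$ is a quotient of nonproportional linear forms in $G_1$. This is a contradiction.

All three patterns satisfy A1 and have $r(d-r)$ columns, so they are minimal by Remark 1. Their sizes are linear in the size of the circuit for $f$, counting its inputs. ∎

## 5 Proof of Theorem 2

A *line row* is a row with $r-1$ pendant columns. These confine it to an affine line.

Let $A$ be $n\times n$. Take line rows $u_1,\dots,u_n$, and a line row $b_{ij}$ for each pair with $A_{ij}=1$. Add two kinds of columns, using separate fixed rows for each column:

- a *link* on $\{u_j,b_{ij}\}\cup H_{ij}$ for each such pair, where $H_{ij}$ has $r-1$ fixed rows;
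- a *triple* for each $i$, on the three rows $b_{ij}$ and a set $H_i$ of $r-2$ fixed rows.

This pattern satisfies A1 and has $r(d-r)$ columns. After closing up the lines, (2) gives $4n$ multilinear equations on $(\mathbb P^1)^{4n}$. We solve them for one convenient choice of real data.

First choose generically the lines, the sets $H_i$, the entries of the triples, and a point $c_{ij}$ on the line of each $b_{ij}$. The equation of a triple fails when all three of its rows are at their points $c_{ij}$. If two of them are, then those two and $H_i$ determine the coefficient vector. The third row then has a unique solution $c'_{ij}\ne c_{ij}$, which is finite and simple.

Next choose $H_{ij}$ generically, with normal $q_{ij}$. The line of $u_j$ meets $q_{ij}^\perp$ at a finite point $p_{ij}$. These points are distinct, and $c'_{ij}\cdot q_{ij}\ne0$.

Finally, for each link choose $\theta_{ij}$ orthogonal to the direction of the line of $u_j$, but not to that of $b_{ij}$. As its entries, take the products of $\theta_{ij}$ with $p_{ij}$, $c_{ij}$ and the rows of $H_{ij}$. Subtracting $U_\omega\theta_{ij}$ from the last column of (2) turns the link equation into
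$$(u_j\cdot q_{ij})\,\bigl((b_{ij}-c_{ij})\cdot\theta_{ij}\bigr)=0.$$
That is, $u_j=p_{ij}$ or $b_{ij}=c_{ij}$.

In any solution, each $i$ has some $j$ with $b_{ij}\ne c_{ij}$, and this forces $u_j=p_{ij}$. No $j$ can serve two values of $i$. So each $i$ selects exactly one $j$, and the selected pairs form a perfect matching of $A$. Conversely, each perfect matching gives one solution: put $u_j=p_{ij}$ and $b_{ij}=c'_{ij}$ on matched pairs, and $b_{ij}=c_{ij}$ elsewhere.

There are thus exactly $\operatorname{per}A$ solutions in $(\mathbb P^1_{\mathbb C})^{4n}$, all real and finite. At each of them every $U_\omega$ has rank $r$, so each gives one completion. Each is also simple. To first order, the matched links fix the $u_j$, the other links fix the unmatched $b_{ij}$, and the triples then fix the matched $b_{ij}$.

By compactness and the implicit function theorem, all nearby complex data have exactly $\operatorname{per}A$ completions. For nearby real data they are all real. Hence $D(\Omega)=\operatorname{per}A$, and the real matrices with such data form the required open set. A regular bipartite graph has a perfect matching, so $\Omega$ is minimal by Remark 1. ∎

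## 6 Additional Proofs

*Proof of Theorem 3.* Replace each coefficient vector $(\theta_1,\theta_2)$ by $(-\theta_2,\theta_1)$. The entries of $X$ become $2\times2$ determinants of a family of vectors indexed by $V$. They are thus coordinates on the affine cone over the Grassmannian $\operatorname{Gr}(2,V)$. The function field of this cone is obtained from $L$ by adjoining one independent variable, the determinant of the anchors. So $D_F(\Omega)$ is the degree of the projection $\pi$ of the cone to the coordinates in $\mathcal E$.

Over every field, the tropicalization of this cone is the space of trees, with all weights equal to one [9]. In coordinates, write the Plücker vector as
$$p_{u\rho}=\mu_u,\qquad p_{uu'}=\mu_u\mu_{u'}(t_u-t_{u'}).$$
The maximal cone of a tree $\mathcal T$ then consists of the vectors
$$\sum_u\alpha_u\,\mathbf 1_{\{\text{pairs containing }u\}}+\sum_S\ell_S\,\mathbf 1_{\{\text{pairs inside }S\}},$$
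where $S$ runs over clusters and $\ell_S\ge0$ for proper ones.

These indicator vectors form a basis of the lattice of integer points in their span. Indeed, $\alpha_u$ is the coordinate at $\{u,\rho\}$, and the $\ell_S$ are then recovered as successive differences from the root down. In this basis the projection has matrix $M_{\mathcal T}$.

The multiplicity formula of Sturmfels and Tevelev [18] (see [19] for general fields) expresses $\deg\pi$ as follows. Choose a generic $w\in\mathbb R^{\mathcal E}$. Sum, over the maximal cones whose images contain $w$, the weight of the cone times the index of its image lattice in $\mathbb Z^{\mathcal E}$. If $\pi$ is not dominant, there are no such cones.

Here the index is $|\det M_{\mathcal T}|$. The vector $w=(1,\epsilon,\epsilon^2,\dots)$ is generic for small $\epsilon>0$. It lies in the image of the cone of $\mathcal T$ exactly when $\mathcal T$ is admissible. ∎

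*Proof of Corollary 2.* Computing the permanent of a $0/1$ matrix with three ones in each row and column is #P-hard [20]. So Theorem 2 gives hardness. In rank two, Theorem 3 shows that $D$ counts the pairs $(\mathcal T,j)$ with $\mathcal T$ admissible and $1\le j\le|\det M_{\mathcal T}|$. Such a pair has polynomial size and can be checked in polynomial time. ∎

*Proof of Corollary 1.* One direction is Theorem 1. For the other, a minimal pattern with $e$ entries defines a dominant map $\Psi:\mathbb C^e\to\mathbb C^e$ with components of degree at most two.

By Jelonek's theorem [21], the points over which $\Psi$ is not proper lie in a hypersurface of degree at most $2^e$. By Bézout's inequality, its critical values lie in a hypersurface of degree at most $e2^e$. A random $x\in\{1,\dots,8^e\}^e$ avoids both with probability at least $1-(e+1)4^{-e}$. In that case the square system $\Psi=x$ has exactly $D(\Omega)$ zeros, all simple. ∎

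The last proof uses a determinant that pairs distinct solutions to zero, an idea familiar from Belkale's work on Schubert calculus [22].

*Proof of Theorem 4.* Let $(U_s,\Theta_s)$, $1\le s\le D(\Omega)$, be the completions of generic data. They are simple solutions, and all their submatrices $U_\omega$ have rank $r$. In particular, the $U_s$ are distinct.

Let $c_j(U)\in\mathbb C^d$ be the vector of signed maximal minors of $U_{\omega_j}$, extended by zeros. Let $\Delta(U,\Theta)$ be the determinant of the linear map
$$Y\longmapsto\bigl(c_j(U)^{\mathsf T}\,Y\,\theta_j\bigr)_{j=1}^N$$
on the space of $d\times r$ matrices $Y$ with zero anchor rows.

We have $\Delta(U_s,\Theta_s)\ne0$. Indeed, if $Y$ is in the kernel, then each $(Y\theta_j)_{\omega_j}$ lies in the column space of $(U_s)_{\omega_j}$. So $Y$ extends to an infinitesimal motion that preserves all observations, and it must be zero.

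For $s\ne t$ we have $\Delta(U_s,\Theta_t)=0$, because $Y=U_t-U_s$ is in the kernel. To see this, note that $c_j(U_s)$ annihilates both $U_s$ and the observed part of column $j$. The matrix $[\Delta(U_s,\Theta_t)]_{s,t}$ therefore has rank $D(\Omega)$.

Let $\bar c_j$ be $c_j$ without its anchor coordinates. Apply the Laplace expansion with the variables grouped by the $r$ columns of $Y$. This gives
$$\Delta(U,\Theta)=\sum_{\mathcal B}g_{\mathcal B}(\Theta)\prod_{B\in\mathcal B}\det\bigl(\bar c_j(U)\bigr)_{j\in B},$$
where $\mathcal B$ runs over unordered partitions into $r$ blocks of size $d-r$, and each $g_{\mathcal B}$ is a polynomial.

At $U=U_s$, at most $m-r$ independent vectors $c_j$ can be supported on $m>r$ given rows. So a term vanishes unless all its blocks satisfy (ii). Each remaining term contributes a matrix of rank at most one to $[\Delta(U_s,\Theta_t)]_{s,t}$, which proves the bound. ∎

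## 7 Conclusions

With $r+1$ observations per column, finiteness of the set of completions is combinatorial in every rank. The size of that set is one in rank one, and a #P-complete sum over trees in rank two. From rank three on, it encodes the solution count of an arbitrary square polynomial system. Our hardness results concern exact counting. Whether completion numbers can be approximated efficiently remains open.
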